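# Sharp bounds for constructing the subdifferential from directional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subdifferential of a maximum of $k$ smooth functions on $\mathbb R^n$ is a polytope with at most $k$ vertices. We study the least number $Q(n,k)$ of directional derivatives that a deterministic algorithm needs, in the worst case, to reconstruct it. Audet and Hare proved $Q(n,2)\le 3n-1$ and $Q(n,3)\le 5n-1$, and left larger $k$ open. We show that $Q(n,2)=2n+1$ for $n\ge2$, and that $Q(n,3)$ is the integer nearest to $3n+1+\sqrt{2n-2}$ for $n\ge5$. For every fixed $k\ge3$ we prove $Q(n,k)=kn+\sqrt{2n}+O_k(1)$. We also determine $Q(n,k)$ asymptotically as $n\to\infty$, uniformly in $k$.

**Key words.** subdifferential, directional derivative, support function, Geometric Probing, oracle complexity.

**AMS subject classifications.** Primary 52B55, 68Q17; Secondary 49J52, 90C56.

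## 1 Introduction

The subdifferential carries the first-order information about a nonsmooth function. In derivative-free optimization it is not directly available, whereas directional derivatives can be estimated from function values. It is therefore natural to ask how many directional derivatives determine the subdifferential when they are known exactly.

Audet and Hare [1] studied this question when the subdifferential is a polytope with at most $k$ vertices (their $n_f$). They treated $\mathbb R^1$ and $\mathbb R^2$ for every $k$. In $\mathbb R^n$ they gave algorithms that use at most $3n-1$ evaluations when $k=2$ and $5n-1$ when $k=3$, and they left general $k$ as an open problem.

This paper gives upper and lower bounds for every $k$. Let $Q(n,k)$ be the optimal worst-case number of evaluations. Let $\tau(N)$ be the least integer $t\geq 0$ with $t(t+1)/2\ge N$; this is the integer nearest to $\sqrt{2N}$. The results are as follows.

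- For fixed $k\ge3$,
$$Q(n,k)=kn+\sqrt{2n}+O_k(1).$$
For large $n$, our upper and lower bounds differ by at most $2k-2$ (Section 3).
- For $n\ge2$, $Q(n,2)=2n+1$ (Subsection 4.1).
- For $n\ge5$, $Q(n,3)=3n+1+\tau(n-1)$ (Subsection 4.2).
- As $n\to\infty$, uniformly in $k\ge3$,
$$Q(n,k)=(1+o(1))\max_{1\le r\le\min\{n,k-2\}}\big[(r+2)n+c(r,k-1)\big],$$
where $c(r,k-1)$ is the largest number of facets of an $r$-dimensional polytope with at most $k-1$ vertices (Section 5).

The term $kn$ counts the coordinates of the vertices. The term $\sqrt{2n}$ is the cost of deciding whether a last vertex lies outside the affine hull of the others.

Section 2 describes the model and earlier work. Sections 3 to 5 contain the algorithms and proofs, and Section 6 summarizes what remains open.

## 2 Definitions and problem abstraction

Let $f=\max\{f_1,\dots,f_k\}$ with each $f_i\in\mathcal C^1$. The subdifferential $X=\partial f(\bar x)$ is the convex hull of the gradients of the functions active at $\bar x$, and the directional derivative is its support function [9, Ex. 8.31]:
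$$df(\bar x;d)=\mathsf D(d):=\max_{v\in X}v^\top d .$$
Conversely, every nonempty polytope with at most $k$ vertices arises in this way, with linear $f_i$. This leads to the following problem.

> *Given $n$, $k$ and the oracle $\mathsf D$ of a nonempty polytope $X\subset\mathbb R^n$ with at most $k$ vertices, find the vertices of $X$.*

Algorithms are deterministic and adaptive, and they work with exact real numbers. Only oracle calls are counted. We define $Q(n,k)$ as the least $q$ such that some algorithm solves every instance with at most $q$ calls.

### 2.1 Links to Geometric Probing

An oracle call is a hyperplane probe, which is dual to a finger probe. Planar probing was analysed by Cole and Yap [2] and by Li [6].

Dobkin, Edelsbrunner and Yap [3] treated full-dimensional polytopes in $\mathbb R^n$ with a known interior point. For a polytope with $f_0$ vertices and $f_{n-1}$ facets, their bounds on the number of hyperplane probes are $f_0+f_{n-1}$ from below and $(n+2)f_0+f_{n-1}$ from above. Gritzmann, Klee and Westwater [4] also study reconstruction of full-dimensional polytopes. These results do not cover $k\le n$, where $X$ has empty interior and its affine hull is unknown.

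Several ingredients below come from earlier work.

- Confirming a suspected vertex by one more probe, at a total cost of $n+2$ probes per vertex, and then probing facet normals, follows [2, 3].
- Growing a convex hull by calls normal to its affine hull and its facets also appears in Prabhu and Woodruff [8], whose oracle returns a maximizing point.
- The bounding box and the coordinate-by-coordinate lifting come from [1].
- Decreasing block sizes are the classical solution of the two-egg puzzle.
- Kerger [5] uses an adversary that keeps a product of convex sets, one for each linear piece, in a lower bound for convex minimization.

We prove what we need of these ingredients. Apart from elementary convexity, the only result we quote is McMullen's Upper Bound Theorem [7]. For $1\le r<m$, it states that an $r$-dimensional polytope with at most $m$ vertices has at most
$$c(r,m)=\binom{m-\lceil r/2\rceil}{\lfloor r/2\rfloor}+\binom{m-\lfloor r/2\rfloor-1}{\lceil r/2\rceil-1}\tag{1}$$
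facets. For $r\ge2$, the cyclic polytope with $m$ vertices attains this bound, and each of its facets has $r$ vertices.

### 2.2 Notation

We write $e_i$ for the coordinate vectors and $\mathbf 1$ for their sum, and we identify a call with its direction. At any time, $P\supseteq X$ denotes the set of points $x$ that satisfy $x^\top d\le\mathsf D(d)$ for all calls $d$ made so far. A call $d$ is *tight* at $x$ if $x^\top d=\mathsf D(d)$.

A direction $d$ is a *witness* for a finite set $T$ if $\mathsf D(d)>x^\top d$ for all $x\in T$. Every direction is a witness for $\emptyset$. If $P$ is bounded, then $\mathsf D$ has the known Lipschitz constant $\max_{x\in P}\|x\|$. This gives the following fact.

> **(W)** If $P$ is bounded and a past call $d_0$ is a witness for $T$, then one can compute, without further calls, an open ball around $d_0$ consisting of witnesses for $T$.

For $k\ge3$, put $F_k=\max_{1\le r\le k-2}c(r,k-1)$.

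## 3 $n$-dimensional space with a fixed number of vertices

The algorithms keep an affine subspace $E$ that is known to contain $X$. We identify $E$ with $\mathbb R^m$ and replace $P$ by $P\cap E$. A call in these coordinates costs one call of the original oracle.

### 3.1 Finding one vertex

We keep a set $S$ of known vertices of $X$, and a set $G$ of past calls that are witnesses for $S$. For $x\in P$, let $G(x)$ be the set of members of $G$ that are tight at $x$. Call $x$ a *corner* if $G(x)$ spans $\mathbb R^m$, and a *suspect* if $G(x)$ is linearly dependent. There are finitely many corners.

We say that $G$ is *regular* if there are at most two suspects and, for each suspect $c$, the set $G(c)$ consists of $m+1$ vectors, any $m$ of which are independent. Deleting members of $G$ or shrinking $P$ preserves regularity and creates no suspects.

A direction $d\notin G$ is *generic* if

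- **(G1)** it lies in no proper subspace spanned by members of $G$, including $\{0\}$; and
- **(G2)** it takes distinct values at distinct corners.

Every nonempty open set contains generic directions.

**Lemma 3.1.** *Suppose that $G$ is regular and that a generic call $d$, tight at no suspect, is added to $G$. Then at most one new suspect $x$ appears, and $G(x)$ consists of $m+1$ vectors, any $m$ of which are independent. In place of (G2), it suffices that $d$ is tight at no more than one corner.*

**Proof.** The set $G(x)$ changes only if $d$ is tight at $x$, and in that case it was independent before the call. If it did not span, it stays independent by (G1). If it did span, then $x$ was a corner, and $d$ is tight at no more than one corner. By (G1), any $m$ members of the enlarged set are independent. ∎

**Algorithm 3.2 (Finding a new vertex).** The input is a pair $(S,G)$ with $G$ regular. Either $S=G=\emptyset$, or $P$ is bounded and $G\neq\emptyset$. Repeat the following.

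- If there is no suspect, call a generic witness for $S$ and add it to $G$.
- Otherwise, choose a suspect $c$. Let $T$ consist of $S$ and the other suspect, if there is one. Call a generic witness $d$ for $T$ that lies in the interior of $\operatorname{cone}G(c)$, and add it to $G$. If $\mathsf D(d)=c^\top d$, add $c$ to $S$, delete $G(c)$ from $G$, and stop.

**Lemma 3.3 (Convergence of Algorithm 3.2).**

1. *The algorithm finds a new vertex of $X$ and deletes exactly $m+2$ calls from $G$. The remaining set $G$ is regular and consists of witnesses for the new $S$. If there were $s$ suspects initially, at most $\max\{s,1\}-1$ remain.*
2. *Suppose that $|S|=k-1$, $P$ is bounded, $G\ne\emptyset$, and there is no suspect. Then $|G|\le m$, and the last vertex can be found by enlarging $G$ to exactly $m$ calls.*

**Proof.** We first check that the directions can be chosen. When there is no suspect, this follows from (W) or from $S=\emptyset$.

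Let $c$ be a suspect. Since $G(c)$ spans, some $d_0\in G(c)$ is not tight at the other suspect, if there is one. This $d_0$ is a witness for $T$, and every ball around it meets the interior of $\operatorname{cone}G(c)$. So (W) applies when $P$ is bounded. If we start from $S=G=\emptyset$, the next paragraph shows that there is never a second suspect, so $T=\emptyset$ and (W) is not needed.

The suspect $c$ is the unique maximizer of $x^\top d$ on $P$. If $\mathsf D(d)<c^\top d$, then $c$ leaves $P$. The call $d$ is not tight at the other suspect, so Lemma 3.1 applies. That lemma also applies when there is no suspect. Hence, until the last call, $G$ stays regular with at most $\max\{s,1\}$ suspects. Each member of $G$ is tight at a vertex of $X$, so $|G|\le(m+1)k$ during this time, and the loop terminates.

At the last call, $\mathsf D(d)=c^\top d$. Since $X\subseteq P$, the point $c$ is a vertex of $X$. It is new because $d$ is a witness for $S$. The deleted calls are $d$ and the $m+1$ earlier members of $G(c)$. No remaining call is tight at $c$, so these calls are still witnesses, and $c$ is no longer a suspect. This proves part 1.

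In part 2, $X$ has exactly one vertex $v\notin S$, and every witness for $S$ is tight at $v$. Thus $G=G(v)$ is independent. By (W), we can extend it to a basis of witnesses, and their values determine $v$. ∎

### 3.2 Testing the affine hull

Suppose that $S\ne\emptyset$, $G=\emptyset$, and $\operatorname{aff}S$ has codimension at least $b\ge1$ in $E$. A *block of size $b$* is the following test. Choose independent directions $d_1,\dots,d_b$ that are constant on $S$, and set $d_{b+1}=-(d_1+\dots+d_b)$. Call these directions in turn.

- If a witness for $S$ appears, stop and put it in $G$. The block *fails*. At most $b$ of its calls are not in $G$, and there is no suspect.
- Otherwise the block *succeeds*. For $x\in X$ and $s\in S$, the numbers $(x-s)^\top d_i$ are nonpositive and sum to zero, so they all vanish. We add these equations to $E$. Thus $b+1$ calls lower its dimension by $b$.

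**Lemma 3.4.** *Suppose that $|S|=k-1$, $G=\emptyset$, $P$ is bounded and $\dim E=m$. Let $N$ be the codimension of $\operatorname{aff}S$ in $E$, and suppose that $N\le\sum_{i=1}^{J}(t-i+1)$, where $J\le t$. Then one can either find a $k$th vertex with at most $m+t$ calls, or prove $X\subseteq\operatorname{aff}S$ with at most $N+J$ calls.*

**Proof.** Run blocks of sizes $t,t-1,\dots$ until one fails or $E=\operatorname{aff}S$, truncating the last block to the remaining codimension. If all blocks succeed, they use at most $N+J$ calls.

Suppose that block $i$ fails, and that the earlier blocks have total size $\ell$. By Lemma 3.3(2), the last vertex is found with $m-\ell$ calls, including the witness. The total is at most
$$(\ell+i-1)+(t-i+1)+(m-\ell)=m+t.\qquad∎$$

### 3.3 The upper bound

**Algorithm 3.5 (Finding the vertices of $X$, given $k\ge3$).**

*Initialize.* Put $t=\tau\big(n-1+F_k(F_k+1)/2\big)$, $E=\mathbb R^n$ and $S=G=\emptyset$. Find a vertex $c$ by Algorithm 3.2. Call a generic $d$ such that $-d$ is interior to the cone of the calls just deleted. If $\mathsf D(d)=c^\top d$, return $\{c\}$. Otherwise add $d$ to $G$.

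*While $|S|<k$, apply the appropriate case.*

- **Case I: $G\ne\emptyset$.** Find a new vertex. Use Algorithm 3.2 if $|S|\le k-2$, and Lemma 3.3(2) if $|S|=k-1$.
- **Case II: $G=\emptyset$ and $\operatorname{aff}S\ne E$.** If $|S|\le k-2$, run a block of size $1$. If $|S|=k-1$, apply Lemma 3.4 with $J=t-F_k$.
- **Case III: $G=\emptyset$ and $\operatorname{aff}S=E$.** If every facet inequality of $\operatorname{conv}S$ has been verified for $X$, return $S$. Otherwise call the outer normal of an unverified facet, and put it in $G$ if it is a witness.

*Return $S$.*

**Theorem 3.6 (Convergence of Algorithm 3.5).** *For $k\ge3$, the algorithm returns the vertex set of $X$ after at most*
$$kn+3k-5+\tau\big(n-1+F_k(F_k+1)/2\big)$$
*oracle calls.*

**Proof.** In the initialization, the deleted calls confine $P$ to a pointed cone with apex $c$. On this cone, $x^\top d>c^\top d$ except at $c$. Thus $\mathsf D(d)=c^\top d$ implies $X=\{c\}$, and in that case $n+3$ calls were made. Otherwise $d$ is a witness, $P$ becomes bounded, and Lemma 3.1 leaves at most one suspect.

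Each later run of Algorithm 3.2 ends with no suspect, and Cases II and III create none. So Lemma 3.3 applies whenever it is used. Lemma 3.4 also applies, because $N\le n-1$ and
$$\sum_{i=1}^{t-F_k}(t-i+1)=\frac{t(t+1)}2-\frac{F_k(F_k+1)}2\ge n-1 .$$
The output is correct, since either $|S|=k$ or $X\subseteq\operatorname{conv}S$ has been verified.

We now count calls. Charge each call that enters $G$ to the vertex whose discovery removes it. The calls in $G$ when Lemma 3.3(2) finishes are charged to the $k$th vertex.

Let $p\le n-1$ be the number of successful blocks run while $|S|\le k-2$. They use $2p$ calls. At most one block fails for each value $2\le|S|\le k-2$, and these failures leave at most $k-3$ calls uncharged.

Once Case III occurs, $E$ no longer changes. An uncharged call in Case III gives a supporting hyperplane of $X$ that is spanned by points of $S$. This hyperplane defines a facet of every later $\operatorname{conv}S$. Since $|S|\le k-1$ in Case III, there are at most $F_k$ such calls.

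If the algorithm ends with $|S|\le k-2$, the total is therefore at most
$$(k-2)(n+2)+2(n-1)+(k-3)+F_k\le kn+3k-5+t .$$

Otherwise, vertex number $k-1$ is found in dimension $m=n-p$. The first $k-1$ vertices and the blocks counted above account for at most
$$(k-2)(n+2)+(m+2)+2p+(k-3)=kn-m+3k-5$$
calls. It remains to bound the other calls by $m+t$. If Lemma 3.4 finds the last vertex, Case III never occurs and the lemma gives this bound. If the lemma proves $X\subseteq\operatorname{aff}S$, the other calls number at most
$$(N+t-F_k)+F_k+(m-N)=m+t.$$
If the lemma is not used, they number at most $F_k+m\le m+t$. ∎

### 3.4 The lower bound

Fix a correct algorithm for some $k\ge2$. We may assume that it never calls $d=0$. An adversary answers its calls so that some admissible polytope remains consistent with all the answers.

A *state with $j$ labels*, where $j\le k$, is a nonempty relatively open convex set $U\subseteq(\mathbb R^n)^j$ with two properties.

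- For every $x=(x_1,\dots,x_j)\in U$, the $x_i$ are the $j$ distinct vertices of a polytope consistent with all answers.
- For each past call, the set of labels $i$ such that the call is tight at $x_i$ is the same for all $x\in U$. This is the *contact set* of the call.

The algorithm cannot stop while $\dim U>0$, since infinitely many polytopes are then consistent. A *product state* is a state of the form $U_1\times\dots\times U_j$.

**Lemma 3.7.** *In a state $U$, any call $d$ can be answered so as to leave a state $U'\subseteq U$ for which one of the following holds.*

1. *$\dim U'=\dim U$. We then say that the call is* idle.
2. *$\dim U'=\dim U-1$, and for each $i$ in the contact set, $x_i^\top d$ is nonconstant on $U$ and constant on $U'$.*

*If $U$ is a product state, then so is $U'$, and the call is idle whenever its contact set has two or more labels.*

**Proof.** Choose $\bar x\in U$ at which two of the affine functions $x\mapsto x_i^\top d$ agree only if they agree on all of $U$. Intersect $U$ with a product of small balls around the $\bar x_i$, so that the order of these functions is constant. Answer $\max_i\bar x_i^\top d$.

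The maximizing functions coincide on $U$. If they are constant, the call is idle. Otherwise, intersect with their level set through $\bar x$. On a product, two functions with different labels coincide only if both are constant. Thus a call that is not idle has a single label and cuts only that factor. ∎

The *excess* of a product state with $j$ labels, reached after $q$ calls, is $q+\dim U-jn$. Under Lemma 3.7, an idle call raises the excess by one, and any other call leaves it unchanged. Since $\dim U=0$ at termination, we obtain:
$$\text{from a product state with $j$ labels and excess $e$, the adversary forces at least $jn+e$ calls in all.}\tag{2}$$

A *tie* is a past call whose contact set contains all the current labels.

**Lemma 3.8.** *If $n\ge2$, the adversary can force a product state with two labels, excess $1$ and no ties.*

**Proof.** After calls $d_1,\dots,d_q$, write $s_i(x)=\mathsf D(d_i)-x^\top d_i$ for the slacks. The adversary maintains a partition of $\{1,\dots,q\}$ into a set $C_0$ and *groups* $C_1,\dots,C_g$, each group having at least two elements. It ensures that, after positive rescaling of the calls,
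$$\{(s_1(x),\dots,s_q(x)):x\in\mathbb R^n\}=\Big\{s\in\mathbb R^q:\sum_{i\in C_l}s_i=1\text{ for }l=1,\dots,g\Big\}.\tag{3}$$

Suppose $q\ge1$, and choose an index $i_l$ in each group. Consider the pairs $(a,b)$ such that

- $s_{i_l}(a)=1$ for every $l$, and all other slacks of $a$ vanish;
- $s_{i_l}(b)=0$ for every $l$, and all other slacks of $b$ are positive.

Each call is tight at exactly one of $a$ and $b$. By (3), these pairs form a product state with no ties, of dimension $(n-q+g)+(n-g)=2n-q$.

We have $q-g\le n$ and $2g\le q$, so $q\le2n$. If $q=2n$, then $P$ is a parallelepiped, and its $2^{n-1}\ge2$ main diagonals are all consistent with the answers. Hence the algorithm cannot stop while (3) is maintained.

Let $d$ be the next call. If $d\notin\operatorname{span}\{d_1,\dots,d_q\}$, answer $0$ and add its index to $C_0$. This preserves (3). Otherwise write
$$x^\top d=\beta+\sum_i\alpha_is_i(x).$$

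Suppose first that $\alpha$ is constant on each group and nonnegative on $C_0$. Absorb the group terms into $\beta$. Since $d\ne0$, the set $C=\{i\in C_0:\alpha_i>0\}$ is nonempty. Answer $\beta+1$. The new slack is $1-\sum_{i\in C}\alpha_is_i$, so after rescaling (3) holds with $C\cup\{q+1\}$ as a new group.

In the remaining case, choose $i_l$ to maximize $\alpha$ on $C_l$. Then
$$(a-b)^\top d=\sum_{l=1}^g\Big(\alpha_{i_l}-\sum_{i\in C_l}\alpha_is_i(b)\Big)-\sum_{i\in C_0}\alpha_is_i(b).$$
Each bracket is nonnegative, and it is positive if $\alpha$ is nonconstant on that group. We can choose $b$ to make the whole expression positive. Indeed, if $\alpha_i<0$ for some $i\in C_0$, take $s_i(b)$ large. Otherwise some bracket is positive, and we take all the slacks of $b$ in $C_0$ small.

The value $a^\top d$ is the same for all permitted $a$. Answer this value, and restrict $b$ by the strict inequality $b^\top d<a^\top d$. We obtain a product state with no ties and dimension $2n-q$ after $q+1$ calls, so its excess is $1$. This case must eventually occur, because (3) forces $q\le2n$. ∎

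Call a product state *simplicial* if each of its tuples is affinely independent. Let $T$ be its set of ties, and let $L$ be the largest linear subspace contained in $\operatorname{cone}T$. Since $L$ is a face of this cone, $T\cap L$ positively spans $L$.

**Lemma 3.9.** *Consider a simplicial state with $j<k$ labels and excess $e$, and suppose that $\dim L<n-j+1$. Then the algorithm cannot stop. Moreover, without any further call, the adversary can pass to a simplicial state with $j+1$ labels, excess $e-\dim L$, and set of ties $T\cap L$.*

**Proof.** Fix $x\in U$. Let $z$ be the barycentre of the $x_i$, and let $W$ be the direction space of their affine hull. Then $T\subseteq W^\perp$ and $\dim W^\perp=n-j+1>\dim L$. The cone generated by $T$ is pointed modulo $L$. Hence there is a nonzero $u\in W^\perp\cap L^\perp$ with $u^\top d<0$ for all $d\in T\setminus L$.

For small $\varepsilon>0$, the point $y=z+\varepsilon u$ is tight for the calls in $T\cap L$ and satisfies all other constraints strictly. It lies outside the affine hull of the $x_i$. The polytopes with and without the vertex $y$ are both consistent, so the algorithm cannot stop.

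Take as the new factor a small neighbourhood of $y$ in $y+L^\perp$, and shrink the other factors around the $x_i$. The new factor has dimension $n-\dim L$, which gives the stated excess. ∎

**Theorem 3.10 (Lower bound).** *If $3\le k\le n+1$, then*
$$Q(n,k)\ge kn+k-2+\tau(n-k+2).$$

**Proof.** We claim that, for $j=2,\dots,k-1$, the adversary can reach a simplicial state with $j$ labels, no ties, and excess at least $j-1$. Lemma 3.8 gives the case $j=2$.

Given such a state with $j\le k-2$, answer according to Lemma 3.7 until the first tie occurs. Lemma 3.9 prevents the algorithm from stopping earlier. The tie is idle, so the excess is now at least $j$. Also $L=\{0\}$, because the only tie is nonzero. Lemma 3.9 then gives the claim for $j+1$.

Suppose that the algorithm always stops within $kn+k-2+t$ calls. Start from the state with $k-1$ labels, and answer according to Lemma 3.7 until the algorithm stops. Let
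$$\{0\}=L_0\subsetneq L_1\subsetneq\dots\subsetneq L_J$$
be the successive values of $L$, and put $\ell_i=\dim L_i$. Lemma 3.9 gives $\ell_J=n-k+2$.

When $L$ becomes $L_i$, the ties in $L_i$ positively span $L_i/L_{i-1}$. So at least $\ell_i-\ell_{i-1}+1$ of them lie in $L_i\setminus L_{i-1}$. Summing over the first $i$ increases shows that at least $\ell_i+i$ ties have been made by then.

All ties are idle. Hence, just before the call that produces $L_i$, the excess is at least $k-2+\ell_i+i-1$, while $L=L_{i-1}$. At that moment the adversary could instead have added a $k$th label by Lemma 3.9. By (2), this would have forced at least
$$kn+k-2+(\ell_i-\ell_{i-1})+i-1$$
calls. Therefore $1\le\ell_i-\ell_{i-1}\le t-i+1$ for every $i$. It follows that $J\le t$ and $n-k+2\le t(t+1)/2$. ∎

Since $|\tau(N)-\sqrt{2N}|<1/2$, Theorems 3.6 and 3.10 give the following.

**Corollary 3.11.** *For fixed $k\ge3$, $Q(n,k)=kn+\sqrt{2n}+O_k(1)$. For all sufficiently large $n$, the bounds in Theorems 3.6 and 3.10 differ by at most $2k-2$.*

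## 4 $n$-dimensional space with at most 3 vertices

### 4.1 $n$-dimensional subcase with $k=2$

**Theorem 4.1.** *For $n\ge2$, $Q(n,2)=2n+1$.*

**Proof.** The calls $\pm e_i$ give the smallest axis-parallel box containing $X$, which may be degenerate. The set $X$ joins two opposite vertices of this box. One more call, in a direction that takes distinct values at the vertices of the box, identifies one of them and hence $X$. The lower bound follows from Lemma 3.8 and (2). ∎

### 4.2 $n$-dimensional subcase with $k=3$

To match Theorem 3.10, we must avoid spending separate calls on confirming the first two vertices. The next algorithm confirms them with the first two calls of the first block.

**Algorithm 4.2 (Finding the vertices of $X$, given $k=3$).** The algorithm is stated for $n\ge3$ when no coordinate is constant on $X$. The proof below treats constant coordinates.

*Initialize.* Call $\pm e_1,\dots,\pm e_n$, and put these calls in $G$. Rescale and translate the coordinates so that $P=[0,1]^n$. Set $S=\emptyset$. Call a generic direction $g$ and add it to $G$.

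To *finish* means to apply Algorithm 3.2 until $|S|=2$, then apply Lemma 3.3(2), and return the three vertices.

1. If $g$ is tight at no vertex of the cube, finish. Otherwise reflect coordinates so that $g$ is tight at $0$.
2. Call a direction $d_1\perp\mathbf 1$ whose first $n-1$ coordinates are positive. Choose it to satisfy (G1), and to satisfy (G2) for every pair of corners other than $\{0,\mathbf 1\}$. If $\mathsf D(d_1)>0$, add $d_1$ to $G$ and finish.
3. Set $S=\{0\}$ and $G=\{e_1,\dots,e_n\}$. Call $d_2=(n-1,-1,\dots,-1)$. If $\mathsf D(d_2)>0$, add $d_2$ to $G$ and finish.
4. Set $S=\{0,\mathbf 1\}$ and $G=\emptyset$. Apply Lemma 3.4 with $J=t=\tau(n-1)$, using $d_1,d_2$ as the first two calls of the first block. Return $S$, together with the third vertex if one is found.

**Theorem 4.3 (Convergence and optimality of Algorithm 4.2).** *For $n\ge3$,*
$$3n+1+\tau(n-1)\le Q(n,3)\le3n+\max\{4,\,1+\tau(n-1)\}.$$
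*In particular, $Q(n,3)=3n+1+\tau(n-1)$ for all $n\ge5$.*

**Proof.** The lower bound is Theorem 3.10. For the upper bound, the calls $\pm e_i$ reveal the number $m$ of nonconstant coordinates. If $m\le1$, they determine $X$.

If $m=2$, work in that plane, with $G$ consisting of its four coordinate calls. Apply Algorithm 3.2 twice. This is possible because no point is tight for two opposite coordinate calls. If $G$ is then empty, run a block of size $1$. If the block succeeds, $X$ is the known segment. In the other cases, Lemma 3.3(2) finds the third vertex. The total is at most
$$2(n-2)+(4+4+1+2)=2n+7\le3n+4.$$

If $m\ge3$, discard the constant coordinates, each of which costs only two calls. We may therefore assume $m=n$, and we consider the four steps in turn.

*Step 1.* Before the call $g$, there is no suspect and the corners are the vertices of the cube. So $g$ is tight at no more than one of them, and Lemma 3.1 shows that $G$ is regular.

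If every call $\pm e_i$ is tight at one of two given points of $P$, those points are opposite vertices of the cube. Thus, if we finish in Step 1, no two points account for all members of $G$, and $G$ is still nonempty after two vertices are found. Every call enters $G$, so Lemma 3.3 gives a total of $2(n+2)+n=3n+4$.

*Step 2.* Now $0$ is the only suspect. We check that $d_1$ exists. Let $H=\mathbf 1^\perp$. No member of $G$ lies in $H$; for $g$, this holds because it separates $0$ from $\mathbf 1$. So no subspace excluded by (G1) contains $H$.

Every corner has at least $n-1$ coordinates in $\{0,1\}$. If two points of the cube differ by $s\mathbf 1$ with $0<s<1$, then in each coordinate at most one of them has a value in $\{0,1\}$. Since $2(n-1)>n$, they cannot both be corners. Thus $\{0,\mathbf 1\}$ is the only possible pair of corners whose difference is parallel to $\mathbf 1$. The conditions on $d_1$ therefore exclude only finitely many proper subspaces of $H$ from a nonempty open subset of $H$.

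Suppose that $\mathsf D(d_1)>0$. Then $d_1$ is tight at neither $0$ nor $\mathbf 1$. By Lemma 3.1, the enlarged $G$ is regular, with at most two suspects. The only pair that could account for the calls $\pm e_i$ and $g$ is $\{0,\mathbf 1\}$, and it does not account for $d_1$. After two runs of Algorithm 3.2, the set $G$ is therefore nonempty, and by Lemma 3.3 no suspect remains. The total is again $3n+4$.

*Step 3.* The polytope $X$ meets the facet $x_n=0$ of the cube. On this facet $x^\top d_1\ge0$, with equality only at $0$. So if we reach Step 3, then $\mathsf D(d_1)=0$ and $0$ is a vertex of $X$. The $n+2$ calls $-e_1,\dots,-e_n,g,d_1$ are now outside $G$.

Suppose that $\mathsf D(d_2)>0$. Any $n$ of the vectors $e_1,\dots,e_n,d_2$ are independent, and no point is tight for all of them. Thus there is no suspect, and $G$ remains nonempty after the second vertex is found. The total is $(n+2)+(n+2)+n=3n+4$.

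*Step 4.* The polytope $X$ meets the facet $x_1=1$. On this facet $x^\top d_2=\sum_{i\ge2}(1-x_i)\ge0$, with equality only at $\mathbf 1$. So if we reach Step 4, then $\mathsf D(d_2)=0$ and $\mathbf 1$ is a vertex of $X$.

As $n\ge3$, the directions $d_1,d_2$ are independent and $2\le t\le n-1$. Both directions are constant on $S$, so they can begin the first block. Exactly $2n+1$ other calls have been made. Lemma 3.4 either finds the third vertex with at most $n+t$ calls, or proves with at most $n-1+t$ calls that $X$ is the segment $[0,\mathbf 1]$. The total is at most $3n+1+t$.

Finally, $\tau(n-1)\ge3$ when $n\ge5$, so the two bounds then agree. ∎

## 5 $n$-dimensional space with an arbitrary number of vertices

When $k$ grows with $n$, the cost of finding the affine hull competes with the cost of verifying facets. For $n\ge2$ and $k\ge3$, put
$$B(n,k)=\max_{1\le r\le\min\{n,k-2\}}\big[(r+2)n+c(r,k-1)\big].$$
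All implied constants in this section are absolute.

Let $Y\subset\mathbb R^\rho$ be a full-dimensional polytope with at most $k$ vertices, where $1\le\rho<k$. A *frame* for $Y$ consists of affinely independent vertices $y_0,\dots,y_\rho$, together with an open ball of directions for each $y_i$ on which $y_i$ is a maximizer. We denote the centres of these balls by $u_0,\dots,u_\rho$.

A frame can be found with $O(k^2)$ calls. Run Algorithm 3.5 on $Y$ with $k+2$ in place of $k$, and stop on first reaching Case III. All blocks have size $1$ and fail, so at most $(\rho+3)k$ calls are made. Each vertex $c$ is found by Algorithm 3.2, and its ball can be taken inside $\operatorname{cone}G(c)$.

**Algorithm 5.1 (Finding the affine hull first).** Start with $I=\emptyset$. Whenever $I\neq\emptyset$, keep a frame for the projection $Y$ of $X$ onto the coordinates in $I$.

For $l=1,\dots,n$, do the following.

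1. Call $\pm e_l$, obtaining a bound $|x_l|\le R$ on $X$. If $I=\emptyset$, record $x_l$ if it is constant, and otherwise set $I=\{l\}$ and compute a frame; then continue with the next $l$.
2. Compute $M$ such that every affine function on $\mathbb R^I$ with absolute value at most $R$ at all the $y_i$ has gradient of norm at most $M$. Choose $\varepsilon>0$ such that $\varepsilon M$ is smaller than the radius of each ball of the frame.
3. Call $u_i+\varepsilon e_l$ for each $i$. Let $\varphi$ be the affine function on $\mathbb R^I$ with
$$\varphi(y_i)=\big(\mathsf D(u_i+\varepsilon e_l)-y_i^\top u_i\big)/\varepsilon .$$
4. With two calls, find the maximum and minimum of $x_l-\varphi(x_I)$ on $X$. If both vanish, record $x_l=\varphi(x_I)$. Otherwise add $l$ to $I$ and compute a new frame.

Finally, if $I\neq\emptyset$, reconstruct $Y$ by Algorithm 3.5. Recover $X$ from the recorded equations.

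**Theorem 5.2 (Convergence of Algorithm 5.1 and a matching lower bound).** *For all $n\ge2$ and $k\ge3$,*
$$B(n,k)-5n-2k\le Q(n,k)\le B(n,k)+4n+O(k^3).$$

**Proof.** *Upper bound.* Suppose that $x_l=\alpha+w^\top x_I$ on $X$. Then $\|w\|\le M$, so $u_i+\varepsilon w$ lies in the $i$th ball. Hence
$$\mathsf D(u_i+\varepsilon e_l)=\varepsilon\alpha+\max_{y\in Y}y^\top(u_i+\varepsilon w)=y_i^\top u_i+\varepsilon(\alpha+w^\top y_i).$$
Thus $\varphi$ is the correct function, and Step 4 records it. Consequently, $l$ enters $I$ only when $x_l$ is not an affine function of $x_I$ on $X$. The projection $Y$ therefore stays full-dimensional, and at the end $|I|=r:=\dim X\le k-1$.

The loop uses at most $(r+5)n$ calls, plus $O(k^3)$ for the frames. In the final run of Algorithm 3.5, all blocks fail, because $Y$ is full-dimensional. That run makes $O(k^2)$ calls in addition to those that verify facets. There are at most $c(r,k-1)$ of the latter when $1\le r\le k-2$, and none when $r=k-1$. In the last case, $B(n,k)\ge kn=(r+1)n$. The upper bound follows.

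*Lower bound.* Let $2\le r\le\min\{n,k-2\}$, and let $v_1,\dots,v_{k-1}$ be the vertices of a cyclic $r$-polytope. As the initial state, take all tuples $(Av_1,\dots,Av_{k-1})$, where $A$ ranges over a small open ball of injective affine maps $\mathbb R^r\to\mathbb R^n$. This state has dimension $(r+1)n$. Answer according to Lemma 3.7. When the algorithm stops, exactly $(r+1)n$ calls have not been idle, and the state describes a single polytope $Z$.

We claim that each facet of $Z$ is the contact set of some call. Otherwise, every call tight at the barycentre of that facet is constant on $Z$. A point of $\operatorname{aff}Z\setminus Z$ close to that barycentre then satisfies all constraints. Adding it gives a different consistent polytope with at most $k$ vertices, which is impossible.

If such a facet call is not idle, it lowers the dimension of the projection of the state onto the $i$th factor for each of its $r$ labels $i$. These dimensions initially sum to $(k-1)n$. Hence at most $(k-1)n/r$ facet calls are not idle, and
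$$Q(n,k)\ge(r+1)n+c(r,k-1)-\frac{(k-1)n}{r}.\tag{4}$$

Now let $r$ attain the maximum in $B(n,k)$. If $r=1$, the claimed lower bound is negative, so assume $r\ge2$. Write $m=k-1$. Suppose that $r\le m/4$ and $r+2\le\min\{n,k-2\}$. Replacing $r$ by $r+2$ changes each binomial $\binom ab$ in (1) to $\binom{a-1}{b+1}$. Here $a-b=m-r$, $a\le m$ and $b\le r/2$. Since $m\ge4$, the ratio of the new binomial to the old one is
$$\frac{(a-b)(a-b-1)}{a(b+1)}\ge\frac{(3m/4)(3m/4-1)}{m(m/8+1)}\ge1 .$$
As $(r+2)n$ strictly increases, this contradicts the choice of $r$.

Therefore $r>(k-1)/4$, or $r\ge n-1$, or $r\ge k-3$. In each case $(k-1)n/r\le4n+2k$, and (4) gives the result. ∎

**Corollary 5.3.** *As $n\to\infty$, $Q(n,k)/B(n,k)\to1$ uniformly in $k\ge3$.*

**Proof.** It suffices to consider sequences of pairs $(n,k)$ with $n\to\infty$ along which $k$ is constant or $k\to\infty$. If $k$ is constant, then $B(n,k)=kn+O_k(1)$ and Corollary 3.11 applies. If $k\to\infty$, then eventually $B(n,k)\ge n\min\{n,k\}$ and $B(n,k)\ge c(8,k-1)\ge\binom{k-5}4$. So $n+k^3=o(B(n,k))$, and Theorem 5.2 applies. ∎

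## 6 Discussion

The table compares the worst-case numbers of oracle calls in $\mathbb R^n$.

| Vertex bound | Upper bound in [1] | Optimal number of calls | Source |
|---|---|---|---|
| $k=2$, $n\ge2$ | $3n-1$ | $2n+1$ | Theorem 4.1 |
| $k=3$, $n\in\{3,4\}$ | $5n-1$ | $3n+3$ or $3n+4$ | Theorem 4.3 |
| $k=3$, $n\ge5$ | $5n-1$ | $3n+1+\tau(n-1)$ | Theorem 4.3 |
| fixed $k\ge4$ | open | $kn+\sqrt{2n}+O_k(1)$ | Corollary 3.11 |
| any $k\ge3$, $n\to\infty$ | open for $k\ge4$ | $(1+o(1))B(n,k)$ | Corollary 5.3 |

For $k\ge4$ we have not determined the additive constant. In particular, we do not know whether Theorem 3.10 is exact for large $n$, as it is when $k=3$.

The lower bounds concern deterministic algorithms. The upper bounds count only oracle calls, and we make no claim that the work between calls is polynomial. The algorithms also test exact equalities, so they do not address the question in [1] about inexact directional derivatives.

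## References

[1] C. Audet and W. Hare. Algorithmic construction of the subdifferential from directional derivatives. arXiv:1609.02928, 2016.

[2] R. Cole and C. K. Yap. Shape from probing. *Journal of Algorithms*, 8(1):19–38, 1987.

[3] D. Dobkin, H. Edelsbrunner, and C. K. Yap. Probing convex polytopes. In *Proceedings of the 18th ACM Symposium on Theory of Computing*, pages 424–432, 1986.

[4] P. Gritzmann, V. Klee, and J. Westwater. Polytope containment and determination by linear probes. *Proceedings of the London Mathematical Society* (3), 70:691–720, 1995.

[5] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[6] S.-Y. R. Li. Reconstruction of polygons from projections. *Information Processing Letters*, 28(5):235–240, 1988.

[7] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

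[8] M. Prabhu and D. Woodruff. Learning multiple secrets in Mastermind. arXiv:2409.06453, 2024.

[9] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.
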